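# Limits of super-resolution eigenvector localization in sparse layer-aggregated networks with many communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding a sum of network layers can make very small communities visible in the eigenvectors of the modularity matrix. Taylor, Caceres and Mucha found that an eigenvector localizes onto a planted clique once its size exceeds $\sqrt d$, where $d$ is the mean degree after thresholding. We study how many communities can be resolved in this way at once. We consider $N$ nodes, an Erdős–Rényi background with $d=N^{o(1)}$, and disjoint communities of size at most $K=d^{\kappa+o(1)}$, where $\sqrt d\le K\le d/\log^2N$ and $\kappa<1$. We prove that at most $N^{\kappa+o(1)}$ communities can carry a localized eigenvector, whatever their sizes, densities and persistences. If there are $N^\gamma$ communities with $\gamma>\kappa$, then at least $N^{(\gamma-\kappa)/(1-\kappa)-o(1)}$ eigenvectors are needed to capture a fixed fraction of a typical one. Both exponents are attained by randomly placed cliques with slightly randomized weights $1+o(1)$. These weighted networks therefore undergo an Anderson transition at $\gamma=\kappa$, and for $\gamma>1/2$ their localization limit rises from $d^{1/2}$ to $d^{\gamma+o(1)}$. The lower bounds hold with or without weights. Their sharpness for unweighted cliques remains open.

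## I. Introduction

Multilayer and temporal networks are usually reduced to a single network before they are analyzed, and the reduction determines which structures can still be seen. Taylor, Caceres and Mucha [1] examined this for small communities planted in Erdős–Rényi (ER) layers. They summed the layers, thresholded the sum, and studied the dominant eigenvectors of the resulting modularity matrix. Suppose that the thresholded network is sparse with mean degree $d$. Their Eqs. (16)–(18) then assign to a clique of size $K>K^*$, with normalized indicator vector $u$, an eigenvector $v$ satisfying

$$\langle v,u\rangle^2\approx1-(K^*/K)^2,\qquad K^*\approx\sqrt d. \tag{1}$$

Thresholding can make $d$ far smaller than the number of nodes $N$. They named the resulting gain *super-resolution*.

Equation (1) comes from the theory of finite-rank perturbations [2]. The model of [1], however, allows any number $R$ of communities that together cover $o(N)$ nodes. A single dense layer has room for only $O(\sqrt N)$ disjoint cliques of detectable size, whereas a thresholded network may have room for nearly $N$. We ask how far Eq. (1) extends as $R$ grows.

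We work in the regime of strongest super-resolution, $d=N^{o(1)}$, with sizes up to $K=d^{\kappa+o(1)}$ as specified in Eq. (3) below. For $R=N^{\gamma+o(1)}$, the answer is governed by

$$D=\max\Big\{0,\frac{\gamma-\kappa}{1-\kappa}\Big\}. \tag{2}$$

Our first result is a lower bound that applies directly to the thresholded networks of [1]. For every choice of communities, a typical one is split among at least $N^{D-o(1)}$ eigenvectors. When $\gamma>\kappa$, its overlap with every eigenvector tends to zero, even if Eq. (1) predicts an overlap tending to one.

Our second result is a matching example, consisting of random cliques with random weights $1+o(1)$. There a typical community is split among $N^{D+o(1)}$ eigenvectors, and it obeys Eq. (1) when $\gamma<\kappa$. This gives a precise link between localization onto communities and Anderson localization, a connection that [1] proposed for future study.

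Several lines of work are close to ours. Finite-rank theory has been extended to sparse noise with sparse spikes [3] and to growing rank [4], but those results do not locate the point at which different spikes mix. For ER graphs with $d\asymp\log N$, high-degree nodes act as natural defects. Alt, Ducatez and Knowles [5] proved localization for the extreme $N^\mu$ eigenvalues with $\mu<1/24$. Tarzia [6] predicted that $N^\gamma$ such defects mix when $\gamma>1/2$, with exponent $2\gamma-1$, which is the value of Eq. (2) at $\kappa=1/2$.

Eigenvectors of intermediate extent are rigorously understood in the mean-field Rosenzweig–Porter model [7,8]. For $\kappa>1/2$, Eq. (2) agrees, after a change of parameters, with a nonrigorous prediction of Biroli and Tarzia [9] for its heavy-tailed version. Delocalization through resonances was proved on infinite trees by Aizenman and Warzel [10], and Liu and Lopatto [11] studied the mobility edge on random regular graphs. To our knowledge, no earlier work proves a delocalization bound of the present kind for arbitrary planted structure, or establishes the exponents (2) for planted communities.

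Section II sets up the model. Section III proves the lower bound and analyzes the example. Section IV applies both to a specific multilayer network, and Sec. V discusses their scope.

## II. Model

### A. Thresholded Networks with Many Planted Communities

In [1], each of $L$ layers is an ER graph with self-edges allowed. Community $r$ is a node set $\mathcal K_r$ whose internal edges are redrawn with probability $\rho_r$ in $T_r$ of the layers. Two nodes are joined in the aggregate if they are joined in at least $\tilde L$ layers. Conditional on the communities and their internal edges, all other edges of the aggregate are independent and have a common probability $p$. Our lower bound uses only this property.

Accordingly, let $\mathcal F$ be a fixed symmetric set of *planted pairs*, with at most $K$ in each row. Let $A$ be a symmetric $N\times N$ matrix such that:

(i) its entries on $\mathcal F$ are arbitrary fixed real numbers, whose absolute values sum to at most $2K$ in each row;

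(ii) its other entries $A_{ij}$, $i\le j$, are independent Bernoulli$(p)$ variables.

The modularity matrix is $B=A-p\mathbf 1\mathbf 1^T$. We put $d=Np$ and assume throughout that, as $N\to\infty$,

$$d=N^{o(1)},\qquad \sqrt d\le K\le \frac d{\log^2N},\qquad \frac{\log K}{\log d}\to\kappa\in[\tfrac12,1). \tag{3}$$

These conditions imply $K\ge\log^2N$ and $d\ge\log^4N$.

Let $A^0$ be obtained from $A$ by filling $\mathcal F$ with fresh Bernoulli$(p)$ entries. Then

$$B=X+P,\qquad X=A^0-p\mathbf 1\mathbf 1^T,$$

where $P$ has absolute row sums at most $3K$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and "w.h.p." for "with probability tending to one." For $\log N\ll d=N^{o(1)}$, w.h.p.

$$\|X\|\le(2+o(1))\sqrt d,\qquad \max_i\sum_j|X_{ij}|\le3d. \tag{4}$$

The first bound is from [12], since self-edges change the norm by at most one. The second is a Chernoff bound. In particular, $\|B\|\le6K$. Positive constants $c,C$ may change between lines and may depend on fixed parameters.

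### B. Measuring Eigenvector Localization

For disjoint communities $\mathcal K_1,\dots,\mathcal K_R$, let $u_r$ be the indicator vector of $\mathcal K_r$ scaled to unit length. The *overlap* of a unit eigenvector $v$ with community $r$ is $\langle v,u_r\rangle^2$. For $\delta\in(0,1)$, let $n_r(\delta)$ be the least number of orthonormal eigenvectors of $B$ whose overlaps with community $r$ sum to at least $\delta$. Localization in the sense of [1] means that $n_r(\delta)=1$ for some fixed $\delta$.

## III. Eigenvector Localization for Many Small Communities

A heuristic known as Mott's criterion suggests what to expect. Two typical communities lie about $\log N/\log d$ steps apart, and eigenvector entries decay by a factor of about $K$ per step. The coupling between them is thus about $N^{-\kappa}$, while the eigenvalue spacing is about $N^{-\gamma}$. Mixing should begin when the coupling exceeds the spacing. The proofs below do not rely on this picture.

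### A. A Lower Bound for Arbitrary Communities

**Theorem 1.** *Consider the model of Sec. II A under Eq. (3). Fix $\varepsilon>0$, $\nu\in[0,1]$ and $\delta\in(0,1)$, and fix $R$ disjoint communities of size at most $K$. The following hold w.h.p.*

*(a) Apart from those belonging to at most $N^{\kappa+(1-\kappa)\nu+\varepsilon}$ eigenvalues, counted with multiplicity, all unit eigenvectors of $B$ satisfy $\|v\|_\infty^2\le N^{-\nu}$.*

*(b) At most $N^{\kappa+\varepsilon}$ communities have $n_r(\delta)=1$.*

*(c) If $R=N^{\gamma+o(1)}$ with $\kappa<\gamma\le1$, then all but $o(R)$ communities have $n_r(\delta)\ge N^{D-\varepsilon}$ and have overlap at most $N^{-c}$ with every eigenvector.*

The main difficulty is to exclude cancellations that could make the couplings unusually weak. We first show that no approximate eigenvector decays faster than the heuristic suggests. We then show that every node couples to any subspace of such vectors with dimension about $\log^2N$. Finally, we iterate the resulting bound.

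#### 1. Approximate Eigenvectors Have Long Tails

We need an anticoncentration estimate. Let $\xi_i$ be independent Bernoulli$(p)$ variables with $p\le1/2$, and suppose that at least $s\ge1$ of the numbers $x_i$ have modulus at least $h>0$. There is an absolute constant $c$ such that, for every real $b$,

$$\mathbb P\Big(\Big|\sum_ix_i\xi_i-b\Big|\ge ch\max\{1,\sqrt{sp}\}\Big)\ge c\min\{1,sp\}. \tag{5}$$

To see this, let $Q(Z,\ell)$ be the largest probability that $Z$ lies in an interval of length $\ell$. The Kolmogorov–Rogozin inequality [13] states that, for independent $Z_i$ and $\ell\ge\ell_0>0$,

$$Q\Big(\sum_i Z_i,\ell\Big)\le \frac{C\ell}{\ell_0}\Big(\sum_i[1-Q(Z_i,\ell_0)]\Big)^{-1/2}.$$

Taking $\ell_0=h/2$ gives Eq. (5) when $sp$ exceeds a large constant. Otherwise, select $s'=\min\{s,\lfloor1/p\rfloor\}$ of the large coefficients and condition on the other variables. The selected variables all vanish with probability at least $1/4$, and exactly one is nonzero with probability at least $s'p/4$. One of these two events forces the sum to be at distance at least $h/2$ from $b$. This proves Eq. (5).

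The next two lemmas adapt the treatment of compressible vectors in sparse random matrices [14]. They are also related to $\ell^q$ expansion for $q<2$ [15].

**Lemma 1.** *There is an absolute constant $c_0>0$ such that, for each fixed integer $M\ge1$, the following holds w.h.p. Let $1\le s\le N/K$. Let $x$ be any integer vector with $\|x\|_\infty\le N^2$, at most $Ms$ nonzero entries, and at least $s$ entries of modulus at least $M$. Then $Xx$ has at least $c_0\min\{N,sd\}$ entries of modulus at least $c_0M\max\{1,\sqrt{sp}\}$.*

*Proof.* For fixed $x$, the entries of $Xx$ outside the support of $x$ are independent, and there are at least $N/2$ of them. By Eq. (5) and a Chernoff bound, the conclusion fails with probability at most $e^{-c\min\{N,sd\}}$. Here $\min\{N,sd\}\ge sK\ge s\log^2N$. There are at most $N^{4Ms}$ choices of $x$, so a union bound over $x$ and $s$ completes the proof. ∎

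For a vector $\psi$, write $\psi_1^*\ge\psi_2^*\ge\cdots$ for the moduli of its entries in decreasing order.

**Lemma 2.** *Fix $a\in(\kappa,1)$. The following holds w.h.p. for all unit vectors $\psi$ and all $|\lambda|\le7K$. Suppose that $(B-\lambda)\psi=e+e'$, where $\|e\|\le N^{-a}$ and $e'$ has at most $\log N$ nonzero entries. Then*

$$\psi^*_{\lceil N/K\rceil}\ge c\,d^{-1}N^{-a}\|\psi\|_\infty^{1-2a}. \tag{6}$$

*Proof.* We assume Eq. (4) and the conclusion of Lemma 1 for a large constant $M=M(a)$. Define

$$f(t)=t^a\max\{1,tp\}^{1-a},\qquad W=\max_{1\le t\le N}f(t)\psi_t^*.$$

Let the maximum be attained at $s$, and put $h=\psi_s^*$ and $\beta=\|\psi\|_\infty$. Since $\psi_t^*\le\min\{\beta,Wt^{-a}\}$ and $a>1/2$,

$$1\le\int_0^\infty\min\{\beta^2,W^2t^{-2a}\}\,dt=\frac{2a}{2a-1}\,\beta^2(W/\beta)^{1/a}.$$

Hence $W\ge c\beta^{1-2a}\ge c$. If $s>N/K$, then Eq. (6) follows from $h=W/f(s)$ and $f(s)\le N^ad$. It remains to rule out $s\le N/K$.

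Suppose that $s\le N/K$. Form $x$ by rounding the $Ms$ entries of $M\psi/h$ of largest modulus to the nearest integers, and setting the others to zero. Since $\beta\le W=hf(s)$, Lemma 1 applies to $x$. Thus $(h/M)Xx$ has at least $t_0$ entries of modulus at least $\tau$, where

$$t_0=c_0\min\{N,sd\},\qquad \tau=c_0h\max\{1,\sqrt{sp}\},\qquad t_0\tau^2=c_0^3h^2sd.$$

For $t\ge s$ we have $\psi_t^*\le h(s/t)^a$. The remainder $\varrho=\psi-(h/M)x$ therefore satisfies

$$\|\varrho\|^2\le h^2s\Big(\frac1{4M}+\frac{M^{1-2a}}{2a-1}\Big).$$

Also $f(s)^2\le s^{2a}d$, so $h\sqrt{sd}\ge cN^{1/2-a}\gg\|e\|$. Using $\|X\|\le3\sqrt d$, we can fix $M$ so that $\|X\varrho-e\|^2\le t_0\tau^2/16$. Then at most $t_0/4$ entries of $X\varrho-e$ exceed $\tau/2$ in modulus. Moreover, $e'$ has at most $t_0/4$ nonzero entries. It follows that

$$(\lambda-P)\psi=(h/M)Xx+(X\varrho-e)-e'$$

has at least $t=\lceil t_0/2\rceil$ entries of modulus at least $\tau/2$.

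The matrix $\lambda-P$ has absolute row and column sums at most $10K$. The moduli of those $t$ entries therefore sum to at most $\sum_jb_j|\psi_j|$, for some coefficients with $0\le b_j\le10K$ and $\sum_jb_j\le10Kt$. Consequently,

$$\frac{t\tau}2\le10K\sum_{j\le t}\psi_j^*\le10KW\sum_{j\le t}\frac1{f(j)}\le CK\log d\;\frac{tW}{f(t)}.$$

Substituting $W=hf(s)$ gives

$$\max\{1,\sqrt{sp}\}\,\frac{f(t)}{f(s)}\le CK\log d.$$

If $sp\le1$, then $t\ge csd$ and the left side is at least $cd^a$. If $sp>1$, then $t\ge cN$ and the left side equals $\sqrt{sp}\,t/s\ge c\sqrt{dN/s}\ge c\sqrt{dK}$. Both cases contradict $K=d^{\kappa+o(1)}$ with $\kappa<a<1$. ∎

#### 2. Coupling a Node to a Subspace

Put $m=\lceil\log^2N\rceil$. For a subspace $\mathcal V$, let $\Pi_{\mathcal V}$ be the orthogonal projection onto it. Let $h(\mathcal V)$ be the minimum of $\psi^*_{\lceil N/K\rceil}$ over unit vectors $\psi\in\mathcal V$. The next lemma is a quantitative relative of Odlyzko's bound on the number of sign vectors in a subspace [16].

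**Lemma 3.** *Let $\mathcal V$ be a fixed $m$-dimensional subspace. Let $\xi$ be a random vector with at most $K$ deterministic entries, whose other entries are independent centered Bernoulli$(p)$ variables. Then*

$$\mathbb P\big(\|\Pi_{\mathcal V}\xi\|<c\,h(\mathcal V)\big)\le e^{-cm}.$$

*Proof.* We may assume $h=h(\mathcal V)>0$. Put $b=\lfloor N/(2Km)\rfloor$, so that $bp\ge1/3$ by Eq. (3). Let $\xi'$ be an independent copy of $\xi$. For $j=1,\dots,m$, do the following.

1. Choose a unit vector $\psi^{(j)}\in\mathcal V$ orthogonal to $\zeta_1,\dots,\zeta_{j-1}$, by a rule that depends only on their span.
2. By a fixed rule, choose a set $I_j$ of $b$ nondeterministic coordinates, disjoint from the earlier sets, on which $|\psi^{(j)}_i|\ge h$. This is possible because $mb+K\le N/K$.
3. Let $\zeta_j$ equal $\xi-\xi'$ on $I_j$ and zero elsewhere.

Call $j$ *good* if $|\langle\psi^{(j)},\zeta_j\rangle|\ge c_1h$, where $c_1$ is the constant in Eq. (5). The coordinates in $I_j$ have not been examined before. Thus $j$ is good with conditional probability at least $c_1/3$, and the number $n$ of good indices satisfies $\mathbb E\,2^{-n}\le(1-c_1/6)^m$.

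Now exchange $\xi$ and $\xi'$ on any subfamily of the sets $I_j$. This only changes signs of the $\zeta_j$, so it preserves the $\psi^{(j)}$, the $I_j$ and the good indices. Each of these $2^m$ exchanges is therefore a probability-preserving involution.

Consider two distinct exchanges that agree at all indices that are not good. The resulting values of $\xi$ differ by $\sum_{j\in G}\pm\zeta_j$ for a nonempty set $G$ of good indices. Taking the inner product with $\psi^{(\max G)}$ shows that their projections onto $\mathcal V$ are at least $c_1h$ apart. Hence at most a fraction $2^{-n}$ of the exchanges give $\|\Pi_{\mathcal V}\xi\|<c_1h/2$. Averaging proves the lemma. ∎

#### 3. From Close Eigenvalues to Delocalization

*Proof of Theorem 1(a).* Fix $a\in(\kappa,1)$ and $\varepsilon'\in(0,1)$. Choose a constant integer $k$ with $(\nu+\varepsilon')[1-(2a-1)^k]\ge\nu$, and set

$$Z=N^{-(1-a)(\nu+\varepsilon')},\qquad \Delta=ZN^{-a}d^{-2}.$$

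Cover $[-6K,6K]$ by consecutive disjoint intervals of length $\Delta$. Call an interval *crowded* if it contains at least $m+k$ eigenvalues of $B$. The other intervals together contain at most

$$(m+k)(12K/\Delta+1)=N^{a+(1-a)(\nu+\varepsilon')+o(1)}$$

eigenvalues. This is within the claimed bound when $a-\kappa$ and $\varepsilon'$ are small. It therefore suffices to treat crowded intervals.

For a node set $U$, let $B^U$ be $B$ with the rows and columns in $U$ deleted. Consider any interval $I$ of the cover, any $U$ with $|U|<k$, and any node $y\notin U$. Put $U'=U\cup\{y\}$, and let $\xi$ be column $y$ of $B$ restricted to the nodes outside $U'$.

If $B^{U'}$ has at least $m$ eigenvalues in $I$, let $\mathcal V$ be the span of $m$ corresponding orthonormal eigenvectors, chosen as a function of $B^{U'}$. Since $\xi$ is independent of $B^{U'}$, Lemma 3 applies. There are $N^{O(1)}$ triples $(I,U,y)$, so w.h.p. every triple for which $\mathcal V$ is defined satisfies

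$$\|\Pi_{\mathcal V}\xi\|\ge c\,h(\mathcal V). \tag{7}$$

Now fix a crowded interval $I$. By Cauchy interlacing, every $B^U$ with $|U|\le k$ has at least $m$ eigenvalues in $I$. Let $\beta_j$ be the maximum of $\|v\|_\infty$ over all $U$ with $|U|=j$ and all unit eigenvectors $v$ of $B^U$ with eigenvalue in $I$.

Take such a $v$, with eigenvalue $\lambda$ and $j<k$, and take a node $y\notin U$. We use the minor argument of [17]. If $v'$ is $v$ with entry $y$ deleted, then $v_y\xi=(\lambda-B^{U'})v'$. Projecting onto the invariant subspace $\mathcal V$ yields

$$|v_y|\,\|\Pi_{\mathcal V}\xi\|\le\Delta. \tag{8}$$

Every unit vector $\psi\in\mathcal V$ has $\|\psi\|_\infty\le\sqrt m\,\beta_{j+1}$. Extended by zeros, it satisfies the hypothesis of Lemma 2, with $\|e\|\le\Delta$ and $e'$ supported on $U'$. Hence

$$h(\mathcal V)\ge c\,d^{-1}N^{-a}(\sqrt m\,\beta_{j+1})^{1-2a}.$$

Combining this with Eqs. (7) and (8), and using $C\sqrt m\le d$, we obtain

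$$\beta_j\le Z\beta_{j+1}^{\,2a-1}. \tag{9}$$

Starting from $\beta_k\le1$ and iterating gives

$$\beta_0^2\le Z^{[1-(2a-1)^k]/(1-a)}\le N^{-\nu}.\qquad∎$$

*Proof of Theorem 1(b) and (c).* Let $\Pi$ project onto the eigenspaces of the exceptional eigenvalues in (a). Since the $u_r$ are orthonormal, $\sum_r\|\Pi u_r\|^2\le\operatorname{rank}\Pi$. Every other unit eigenvector has overlap at most $KN^{-\nu}$ with every community.

For (b), apply (a) with $\nu>0$ and the error exponent so small that $\operatorname{rank}\Pi\le N^{\kappa+\varepsilon/2}$. Since $KN^{-\nu}\to0$, a community with $n_r(\delta)=1$ must have $\|\Pi u_r\|^2\ge\delta$. There are at most $\delta^{-1}\operatorname{rank}\Pi$ such communities.

For (c), take $\nu\in(0,D)$ with $\nu>D-\varepsilon$. Then (a) gives $\operatorname{rank}\Pi\le RN^{-2c}$, so all but $RN^{-c}$ communities have $\|\Pi u_r\|^2\le N^{-c}$. For each of these, the overlaps of any $n$ orthonormal eigenvectors sum to at most $N^{-c}+nKN^{-\nu}$. Both assertions follow. ∎

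### B. A Matching Example with Weighted Cliques

Choose $R=\lfloor N^\gamma\rfloor$ disjoint sets of $K$ nodes uniformly at random, where $0<\gamma<1$. Give every pair within $\mathcal K_r$, including self-pairs, the weight $\omega_r$. The $\omega_r$ are independent and uniform on $[1,1+w]$, where $w\to0$ and $w=N^{-o(1)}$. Conditional on these choices, the network belongs to the class of Sec. II A. We call an eigenvector *dominant* if its eigenvalue is among the $R$ largest.

**Theorem 2.** *Assume Eq. (3) and $K/\sqrt d\to\theta\in(1,\infty]$, and fix $\varepsilon>0$. In this weighted network, w.h.p. all but $o(R)$ communities $r$ have the following property.*

*(a) If $\gamma<\kappa$, there is a dominant unit eigenvector $v$ with*

$$\langle v,u_r\rangle^2=1-\theta^{-2}+o(1),\qquad\sum_{r'\ne r}\langle v,u_{r'}\rangle^2=o(1).$$

*(b) If $\gamma\ge\kappa$, there are dominant eigenvectors with distinct simple eigenvalues whose overlaps with community $r$ are each at least $N^{-D-\varepsilon}$ and sum to $1-\theta^{-2}+o(1)$.*

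Together, the theorems give $n_r(\delta)=N^{D+o(1)}$ for all but $o(R)$ communities of this network, for each fixed $0<\delta<1-\theta^{-2}$.

#### 1. A Moment Bound for the Resolvent

Since $RK^2p\to0$, w.h.p. $A^0$ has no edge inside a community. It therefore suffices to study the matrix $H_R$, which w.h.p. equals $B/K$, where

$$H_n=Y+V_n,\qquad Y=X/K,\qquad V_n=\sum_{r\le n}\omega_ru_ru_r^T.$$

Here $X$ is independent of the communities and their weights. In this subsection we condition on an $X$ satisfying Eq. (4).

Put $x_0=1+\theta^{-2}$ and $J=[x_0-c_2,x_0+c_2]$, with $c_2>0$ so small that $x_0-2c_2>2/\theta$. Write $G_n=G_n(z)=(z-H_n)^{-1}$. We abbreviate $u=u_R$, and we use a prime for the index $R-1$. Finally, set

$$g_*=\frac{\kappa(1-\gamma)}{1-\kappa}=\gamma-\frac{\gamma-\kappa}{1-\kappa}.$$

**Lemma 4.** *Fix $g\in(0,g_*)$. Uniformly in $z=x+i\eta$ with $x\in J$ and $N^{-g}\le\eta\le1$,*

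$$\mathbb E\|V'G'(z)u\|\le N^{-c}.$$

The proof follows the moment method of Aizenman and Molchanov [18], but it uses a moment of order greater than one and also averages over the positions of the communities.

*Proof.* If $\kappa=1/2$, take $q=2$. Otherwise take $q\in(1/\kappa,2)$ close to $1/\kappa$. In either case we can arrange that $g(q-1)<1-\gamma$.

The operator norm of $G_0$ on $\ell^q$ is at most $C$. For $q=2$, this follows from $\|Y\|\le2/\theta+o(1)$. For $q<2$, Riesz–Thorin interpolation of Eq. (4) gives $\|Y\|_{q\to q}\le3d^{1/q}/K\to0$, and a Neumann series applies.

For a random matrix $Q$, define the norm

$$[Q]=\Big(N^{-1}\,\mathbb E\sum_{i,j}|Q_{ij}|^q\Big)^{1/q}.$$

Given the first $n-1$ communities, each node lies in $\mathcal K_n$ with probability at most $2K/N$. If $Q$ depends only on those communities and their weights, convexity gives

$$\mathbb E\|Qu_n\|_q^q\le K^{q/2-1}\cdot2K[Q]^q\le2K[Q]^q. \tag{10}$$

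The rank-one resolvent identity reads

$$G_nu_n=\frac{G_{n-1}u_n}{1-\omega_nF},\qquad F=u_n^TG_{n-1}u_n. \tag{11}$$

Since $|\operatorname{Im}F|=\eta\|G_{n-1}u_n\|^2\ge\eta|F|^2$, we have $|\operatorname{Im}(1/F)|\ge\eta$. If $|F|\le1/4$, then $|1-\omega_nF|\ge1/2$. Otherwise $|1-\omega_nF|\ge|\omega_n-1/F|/4$. Averaging over $\omega_n$ alone therefore yields

$$\mathbb E_{\omega_n}|1-\omega_nF|^{-q}\le4+\frac{16}w\int_{\mathbb R}\frac{dt}{(t^2+\eta^2)^{q/2}}\le\frac{C\eta^{1-q}}w. \tag{12}$$

For $i\in\mathcal K_r$ with $r\le n$, row $i$ of $V_nG_n$ is $\omega_rK^{-1/2}(G_nu_r)^T$. All other rows vanish. Exchangeability of the communities and Eqs. (10)–(12) give

$$[V_nG_n]^q\le\frac{4Kn}N\,\mathbb E\|G_nu_n\|_q^q\le\frac{CK^2R\,\eta^{1-q}}{Nw}[G_{n-1}]^q.$$

The prefactor is at most $N^{\gamma-1+g(q-1)+o(1)}$, so $[V_nG_n]\le N^{-c}[G_{n-1}]$. The identity

$$G_n=G_0+G_0V_nG_n \tag{13}$$

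now implies $[G_n]\le C+CN^{-c}[G_{n-1}]$. By induction, $[G_n]\le2C$ for all $n\le R$. Thus $[V'G']\le N^{-c}$ after decreasing $c$. The lemma follows from Eq. (10), since $\|\cdot\|\le\|\cdot\|_q$ and $K=N^{o(1)}$. ∎

#### 2. The Spectral Measure of One Community

Let $\mu$ be the spectral measure of $H_R$ at $u$. It assigns to each eigenvalue the squared norm of the projection of $u$ onto that eigenspace. We record three facts about it.

First, we find its limit. The spectral measure of $Y$ at $u$ converges in probability to the semicircle law on $[-2/\theta,2/\theta]$, read as a point mass at zero when $\theta=\infty$. In that case the claim follows from $\|Y\|\to0$.

For finite $\theta$, consider $u^TY^ju$ with $j$ fixed. Under Eq. (4), its off-diagonal terms have total expected modulus at most $K(3d)^j/(N-1)\to0$. The diagonal entries of $Y^j$ are bounded. They converge in probability to the $j$th semicircle moment by Wigner's count of closed walks, which applies because $d\to\infty$. This proves the claim.

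The Stieltjes transform $\sigma$ of the limiting law satisfies $z=1/\sigma+\theta^{-2}\sigma$. Hence

$$\sigma(x_0)=1,\qquad -\sigma'(x_0)=(1-\theta^{-2})^{-1}.$$

By Lemma 4 and Eq. (13), $u^TG'(z)u\to\sigma(z)$ in probability for each $z\in J+i$. By Eq. (11), the Stieltjes transform of $\mu$ converges there to $\sigma/(1-\sigma)$. The supports are uniformly bounded, so $\mu$ converges weakly in probability. To the right of $2/\theta$, its limit consists of a single atom at $x_0$. Thus, for every fixed interval $J_0\subseteq J$ with $x_0$ in its interior,

$$\mu(J_0)\to1-\theta^{-2}\quad\text{in probability}. \tag{14}$$

Second, suppose that an atom $x$ of $\mu$ is not an eigenvalue of $H'$. Any corresponding unit eigenvector satisfies $(x-H')v=\omega_R\langle v,u\rangle u$. The eigenvalue is therefore simple, and

$$v=\omega_R\langle v,u\rangle G'(x)u,\qquad \langle v,u\rangle^2=\frac1{\omega_R^2\|G'(x)u\|^2}. \tag{15}$$

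Third, we use spectral averaging [19]. If $\mu_\omega$ is the spectral measure of $H'+\omega uu^T$ at the unit vector $u$, then $\int_{\mathbb R}\mu_\omega(S)\,d\omega$ equals the Lebesgue measure $|S|$ of any Borel set $S$. If $S$ is determined by $X$, the node sets and $\omega_1,\dots,\omega_{R-1}$, it follows that

$$\mathbb E|S|\le N^{-c}\quad\Longrightarrow\quad\mathbb E\,\mu(S)\le N^{-c}/w\to0. \tag{16}$$

#### 3. Localized and Extended Phases

*Proof of Theorem 2.* By exchangeability and Markov's inequality, it suffices to show that community $R$ has the stated property w.h.p. Each of $H'$ and $H_R$ differs from $Y$ by a matrix of rank at most $R$, so each has at most $R$ eigenvalues above $x_0-2c_2$. In particular, eigenvectors with eigenvalues in $J$ are dominant.

(a) Since $\gamma<\kappa$, we can choose $g\in(\gamma,g_*)$. Put $\eta=N^{-g}$ and $\alpha=\sqrt{R\eta}\le N^{-c}$. Let $S$ consist of the points $x\in J$ that lie within $\eta/\alpha$ of an eigenvalue of $H'$, together with those for which $\|V'G'(x+i\eta)u\|>N^{-c_3}$. The first kind have total measure at most $2\alpha$. For small $c_3>0$, Lemma 4 and Markov's inequality bound the second kind, giving $\mathbb E|S|\le N^{-c}$.

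Let $x\in J\setminus S$ and $z=x+i\eta$. Equation (13) gives $\|G'(z)u\|\le C$, so

$$\|G'(x)u-G'(z)u\|=\eta\|G'(x)G'(z)u\|\le C\alpha.$$

Hence $\|V'G'(x)u\|=o(1)$, and Eq. (13) gives $\|G'(x)u-G_0(x)u\|=o(1)$. Both estimates are uniform on $J\setminus S$.

By Eqs. (14) and (16), w.h.p. $\mu$ has an atom $x=x_0+o(1)$ outside $S$. At this point $\|G_0(x)u\|^2=-\sigma'(x_0)+o(1)$. Equation (15) then gives the stated overlap. It also gives

$$\sum_{r<R}\langle v,u_r\rangle^2\le\|V'v\|^2\le4\|V'G'(x)u\|^2=o(1).$$

(b) Fix a small $\varepsilon'\in(0,g_*)$ and put $g=g_*-\varepsilon'$. Divide $J$ into intervals $I$ of equal length $\eta\in[N^{-g},2N^{-g}]$, so that $R\eta=N^{D+\varepsilon'+o(1)}$. Let $x_I$ be the midpoint of $I$, and put $z_I=x_I+i\eta$.

Place in $S$ every interval with $\|V'G'(z_I)u\|>1$, and every point of $J$ within $N^{-2}$ of an eigenvalue of $H'$. By Lemma 4, $\mathbb E|S|\le N^{-c}$. Each remaining interval has $\|G'(z_I)u\|\le C$ by Eq. (13).

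Expand $u$ in an orthonormal eigenbasis of $H'$, with coefficients $b_j$ and eigenvalues $E_j$. Let $\mathcal N_I=\{j:|E_j-x_I|\le\eta\}$. For a remaining interval,

$$\sum_{j\in\mathcal N_I}b_j^2\le2\eta^2\|G'(z_I)u\|^2\le C\eta^2.$$

For $x\in I$ and $j\notin\mathcal N_I$, we have $|x-E_j|\ge|z_I-E_j|/3$. Therefore

$$\|G'(x)u\|\le C+\sum_{j\in\mathcal N_I}\frac{|b_j|}{|x-E_j|}.$$

There are at most $C/\eta$ intervals, and $\sum_I|\mathcal N_I|\le3R$. Integrating and applying the Cauchy–Schwarz inequality twice gives

$$\int_{J\setminus S}\|G'(x)u\|\,dx\le C+C\eta\log N\sum_I|\mathcal N_I|^{1/2}\le C\sqrt{R\eta}\,\log N.$$

Add to $S$ the points where $\|G'(x)u\|>N^{\varepsilon'}\sqrt{R\eta}$. We still have $\mathbb E|S|\le N^{-c}$. By Eq. (15), every atom of $\mu$ in $J\setminus S$ is a simple eigenvalue with overlap at least $N^{-D-4\varepsilon'}$. By Eqs. (14) and (16), these overlaps sum to $1-\theta^{-2}+o(1)$ w.h.p. Taking $4\varepsilon'\le\varepsilon$ completes the proof. ∎

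The example also shows that the exponent in Theorem 1(a) is optimal for every $\nu\in(0,1)$. The overlaps of one eigenvector with all communities sum to at most one. Theorem 2(b) therefore supplies at least $(1-\theta^{-2}-o(1))R$ dominant eigenvectors with $\|v\|_\infty^2\ge N^{-D-\varepsilon}/K$. It remains to take $\gamma$ just below $\kappa+(1-\kappa)\nu$, so that $D<\nu$.

## IV. Many Small Communities in a Multilayer Network

We now specialize to the unweighted model of [1]. Plant cliques of $K=\lceil\log^6N\rceil$ nodes, each in $T$ of the $L$ layers, and threshold at $\tilde L=T$. Choose the common edge probability of the layers so that the thresholded background has $d=\log^9N$. Then Eq. (3) holds with $\kappa=2/3$. Each clique exceeds the limit $K^*$ by a factor of order $\log^{3/2}N$, so Eq. (1) predicts overlaps tending to one.

By Theorem 1(b), no more than $N^{2/3+o(1)}$ cliques can behave in this way. Suppose that we plant $\lfloor N^{5/6}\rfloor$ of them. They cover only a fraction $N^{-1/6+o(1)}$ of the nodes, as the model of [1] permits. Nevertheless, almost every clique has vanishing overlap with every eigenvector. Capturing even one percent of its indicator vector takes at least $N^{1/2-o(1)}$ eigenvectors.

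The loss is greatest when $R=N^{1-o(1)}$. If $d=N^{o(1)}$ grows faster than every power of $\log N$, then Theorem 1 applies for every $\kappa<1$. Localization onto a positive fraction of the communities then requires the largest size to be at least $d^{1-o(1)}$. This is essentially the square of the limit for a single clique.

## V. Discussion

We have determined how the number of communities restricts eigenvector localization in the sparse regime (3). The main conclusions are as follows.

- Communities of size at most $d^{\kappa+o(1)}$ support localized eigenvectors on at most $N^{\kappa+o(1)}$ of their number. Giving them different sizes, densities or weights within the model of Sec. II A does not raise this capacity.
- For random cliques with slightly randomized weights and $\theta>1$, the overlap formula of [1] holds for a typical community whenever $\gamma<\kappa$.
- In the same example with $\kappa<\gamma<1$, a typical community is shared among $N^{D+o(1)}$ eigenvectors. Since $0<D<\gamma$, this is an extended but nonergodic phase.

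When $\theta=\infty$, the two theorems also show that all but $o(R)$ dominant eigenvectors of the example have $\|v\|_\infty^2=N^{-D+o(1)}$. For the heavy-tailed ensemble, [9] predicts a separate exponent for the largest entry, which translates to $2(\gamma-\kappa)$. A single application of Eq. (9) gives that value as a bound. Iteration shows that, in our network, the true exponent is $D$.

Theorem 1(a) does not require the planted structure to consist of disjoint communities. It allows overlapping communities if each node has at most $K$ planted partners. Taking $\mathcal F$ to be the diagonal, it also covers the Anderson model on the centered ER matrix, with any fixed potential bounded by $2K$.

These results concern individual eigenvectors and do not rule out other detection methods. In the example, the span of the dominant eigenvectors still captures a fixed fraction of a typical indicator vector. Cliques in so sparse a background can also be found by counting common neighbors. In addition, our estimates ignore powers of $d$, so they are not numerical predictions for networks of moderate size.

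Two questions remain. We used the random weights only in Eqs. (12) and (16), and we expect, but have not proved, that fluctuations of the background can replace them for unweighted cliques. It would also be useful to find the capacity when $d$ is a fixed power of $N$, where the distance between communities is bounded.
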